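# Causal Loops behind Horizons: No Superluminal Signalling in Cosmological and Black Hole Space-times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principle of no superluminal signalling (NSS) allows causal loops in 1+1-Minkowski space-time, provided their variables sit at finely tuned locations. Recent no-go results for conical space-times suggest that such tuning is unavoidable. We ask what changes when space-time has horizons, counting only signals that some observer can read. First, we construct a classical causal loop that respects NSS in 3+1-dimensional de Sitter space-time and survives all small displacements of its variables. Each of its signals can be read by an observer, although no observer reads them all. The same arrangement turns five jamming devices into a grandfather paradox. Second, we prove that such loops and paradoxes exist whenever a globally hyperbolic future region, satisfying a regularity condition that we call unforked, contains a ring of observers who lose contact with one another. In two or more spatial dimensions this covers every FLRW universe with an event horizon and every space-time with a smooth space-like future boundary. It also covers the Schwarzschild, subextremal Kerr and subextremal Reissner–Nordström black holes. Finally, among all space-times without closed causal curves, we determine those in which NSS remains consistent when outputs are fed back into later inputs. They are exactly the space-times that satisfy a weak form of conicality and whose light cones intersect in a tree-like pattern.

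## 1 Introduction

An influence need not be usable for communication. In the jamming scenario of Grunhaus, Popescu and Rohrlich [1], an agent changes the correlation between two distant outcomes and leaves each marginal fixed. The change can only be noticed in the joint future of the two outcomes. If that region lies in the agent's future, no signal outruns light. It was argued in [1] that no number of such devices can produce a contradictory loop in Minkowski space-time.

The *affects framework* of Vilasini and Colbeck [2] makes questions of this kind precise in general theories. Within it, they found a causal loop that is certified by signalling and yet respects NSS in 1+1-Minkowski space-time [3]. Grothus and Vilasini then identified a property of light cones, *conicality*, which fails in that space-time and holds in higher-dimensional Minkowski space-times [4]. They have since given a no-go theorem for affects causal loops in conical space-times, and concluded that a loop respecting NSS needs a fine-tuned embedding [5]. Ling and Paganini established conicality for a large class of curved space-times, under a convention that sets empty joint futures aside [6].

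Empty joint futures occur in accelerating universes and inside black holes. NSS places no restriction on a correlation between events without a common future, as Eckstein et al. observed [7]. However, nobody can see such a correlation, and for this reason it is disregarded in [4]. This leaves a question which, to our knowledge, has not been considered:

> *If we count only signals that some observer can read, does NSS still protect a space-time with horizons from causal loops and paradoxes?*

For the standard cosmological and black hole space-times, we show that it does not. Different links of a loop can be read by different observers, and the loop then needs no tuning of locations. This happens even in space-times that are conical in the sense of [6]. Conicality constrains the shape of a joint future, whereas these loops exploit the pattern of which joint futures are non-empty. We prove that these are the only two obstructions to the consistency of NSS under feedback.

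## 2 Summary of contributions

**I. A stable loop in an accelerating universe.** We call a loop *witnessed* if each of its signals can be read somewhere. In Section 4 we reduce the construction of stable witnessed loops, and of grandfather paradoxes, to a condition on light cones (Proposition 4.4). In flat de Sitter space-time, five events on a pentagon satisfy it (Example 1). Unlike the loop of [3], our causal model has a unique solution, and keeps one under every intervention.

**II. Loops from horizons, without symmetry.** In Section 5 we show that a ring of observers who lose contact forces such a configuration to exist, in any unforked globally hyperbolic future region (Theorem 5.3). The proof uses the null generators of horizons. We verify its hypotheses for cosmologies and black holes (Corollary 5.4).

**III. The space-times in which NSS is consistent.** In Section 6 we prove that NSS is consistent under feedback if and only if the space-time is *chain-conical* and *tree-like* (Theorem 6.3). This needs no assumption on dimension or global hyperbolicity. We also exclude witnessed loops in tree-like space-times that are conical in the sense of [6]. For FLRW universes with at least two spatial dimensions, it follows that witnessed loops and paradoxes are possible exactly when there is an event horizon (Corollary 6.5).

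## 3 Review of the affects framework

### 3.1 Space-times and conicality

A *space-time* $\mathcal T$ is a smooth, connected, time-oriented Lorentzian manifold of dimension $d+1$ without closed causal curves. We write $\preceq$ for its causal order, $\prec$ for the strict causal order and $\ll$ for the chronological order. As in [4], juxtaposition denotes union. For a finite set $Y$ of events, let
$$f(Y)=\bigcap_{y\in Y}J^+(y),\qquad F(Y)=\bigcap_{y\in Y}I^+(y),\qquad f(\emptyset)=F(\emptyset)=\mathcal T .$$
We call $Y$ *accessible* if $f(Y)\neq\emptyset$, or equivalently $F(Y)\ne\emptyset$. Accessibility persists under small displacements of the events.

The set $\operatorname{span}(Y)$ is the union of the minimal subsets of $Y$ with joint future $f(Y)$. A space-time is *conical* if $f(Y)=f(Y')$ implies $\operatorname{span}(Y)=\operatorname{span}(Y')$ for all finite $Y,Y'$ [4]. The convention of [6] amounts to requiring this for accessible sets only, and we call that property *weakly conical*.

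**Theorem 3.1 ([6]).** *A globally hyperbolic space-time with $d\ge2$, in which $f(Y)$ is connected for all finite $Y$, is weakly conical.*

The hypothesis in [6] refers to all sets $Y$, with the remark that only finite ones are used. We use conicality through the following consequence, which is the anti-exchange axiom of convex geometries [8].

**Lemma 3.2.** *In a weakly conical space-time, for finite $B$ and $x\neq x'$,*
$$f(Bx)=f(Bx')\neq\emptyset\quad\Longrightarrow\quad f(B)=f(Bx).\tag{1}$$

**Proof:** Otherwise $x\notin B$, and $x$ belongs to every subset of $Bx$ with joint future $f(Bx)$. Then $x\in\operatorname{span}(Bx)=\operatorname{span}(Bx')\subseteq Bx'$, a contradiction. $\square$

### 3.2 Affects relations and compatibility

A causal model [2] is a directed graph, possibly cyclic, together with a distribution of its observed random variables (RVs) under each intervention. In the corresponding post-intervention graph, d-separation must imply conditional independence. For disjoint sets of observed RVs, the *affects relation* $X\vDash Y\,|\,\mathrm{do}(Z)$ means that
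$$P(Y\,|\,\mathrm{do}(X=x,Z=z))\neq P(Y\,|\,\mathrm{do}(Z=z))$$
for some $x,z$. It implies a directed path from an element of $X$ to an element of $Y$ [2]. It is *Irred$_1$* if $s\vDash Y\,|\,\mathrm{do}(ZX\setminus s)$ for every non-empty $s\subseteq X$.

An *embedding* assigns an event to each observed RV, and is *non-degenerate* if these events are distinct. Inside $f$ and $J^\pm$, an RV stands for its location. NSS is expressed by *compatibility*:
$$X\vDash Y\,|\,\mathrm{do}(Z)\ \text{ is Irred}_1\quad\Longrightarrow\quad f(YZ)\subseteq f(X).$$

## 4 Witnessed loops and paradoxes

### 4.1 Two tests of NSS

**Definition 4.1 (Witnessed loop).** A *witnessed loop* in an embedded causal model is a non-empty finite set $S$ of observed RVs such that each $e\in S$ satisfies $e\vDash Y_e$ for some accessible $Y_e\subseteq S\setminus e$. A space-time *admits a stable loop* if some causal model has a non-empty open set of embeddings that are non-degenerate, are compatible and contain a witnessed loop.

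**Operational motivation for the definition.** Each element of $S$ is a cause of another one, so every causal model reproducing these relations has a directed cycle. Each relation can be tested by an observer in $f(Y_e)$. Stability allows for imprecise positioning, and leaves room for many copies of the experiment.

The second test concerns devices with free inputs. A *box* is a conditional distribution $P(a|x)$ of finitely many outputs given finitely many inputs, each finite-valued and located at an event. It satisfies NSS if, for every event $q$, the marginal of the outputs $a_q$ in $J^-(q)$ depends only on the inputs in $J^-(q)$ (cf. [7, 9]).

**Definition 4.2 (Consistency under feedback).** A *feedback* $g$ sets each input of a box to a function of the outputs located strictly earlier. For an NSS box, the *prediction at $q$* is
$$Q_q(a_q)=P\big(a_q\,\big|\,x=g(a_q)\big).$$
A space-time is *feedback-consistent* if, for every NSS box and every feedback, all the $Q_q$ are marginals of one probability distribution. A *grandfather paradox* is an NSS box with a feedback such that every assignment of the outputs has weight zero under some $Q_q$.

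The prediction is well defined, since inputs in $J^-(q)$ are fed only by outputs in $J^-(q)$. It is the usual rule for wiring a device, and all the wires are ordinary causal signals.

### 4.2 A condition on light cones

**Definition 4.3 (Enclosure).** A finite accessible set $Y$ *encloses* an event $x$ if there are events $y^-\ll y$, one for each $y\in Y$, and $x^+\gg x$ such that $F(\{y^-\}_{y\in Y})\subseteq I^+(x^+)$. An *enclosure cycle* is a non-empty finite set of events, each of which is enclosed by some subset of that set.

For $|Y|=2$, enclosure is the jamming configuration of [1] with some room to spare.

**Proposition 4.4.** *A space-time containing an enclosure cycle admits*

1. *a stable loop, given by a classical model with finite-valued variables whose equations have a unique solution under every intervention, and*
2. *a grandfather paradox.*

**Proof:** See Appendix A.1. $\square$

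**Example 1 (Five jammers).** Let $d\geq2$. De Sitter space-time in flat slicing is conformal to the region $\eta<0$ of Minkowski space-time, with coordinates $(\eta,u)$. After rescaling, every spatially flat FLRW universe with an event horizon similarly contains the future region $-1<\eta<0$.

Let $v_j$, $j\in\mathbb Z_5$, be the vertices of a regular pentagon of circumradius $1$, and put $x_j=(-0.97,v_j)$. The circumradius thus exceeds the horizon radius by about three per cent. We claim that $\{x_{j-1},x_{j+1}\}$ encloses $x_j$.

The midpoint $m$ of $v_{j-1}$ and $v_{j+1}$ has distance $h=\sin72^\circ<0.97$ from both, so the pair is accessible. Move the pair to time $-0.98$, let $(\eta,u)$ be in its joint chronological future, and put $\tau=\eta+0.98<0.98$. The parallelogram law gives $\tau>h$ and $|u-m|<\sqrt{\tau^2-h^2}$. The function $\tau-\sqrt{\tau^2-h^2}$ is decreasing and exceeds $0.74$ at $\tau=0.98$. Since $|v_j-m|=1-\cos72^\circ<0.70$, we get
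$$|u-v_j|<\tau-0.04=\eta+0.94 .$$
Hence $(\eta,u)\gg(-0.96,v_j)\gg x_j$, which proves the claim.

The paradox can now be described directly. Laboratory $j$ receives two bits $L_j,R_j$ just before $x_j$, and operates a jammer with input $X_j$ just after it. The jammer leaves each neighbouring bit uniform and enforces
$$R_{j-1}\oplus L_{j+1}=X_j .$$
This box respects NSS, and each equation can be checked by an observer in $f(x_{j-1}x_{j+1})$. Now let every laboratory choose $X_j=L_j\oplus R_j\oplus1$. The five equations add up to $0=1$. This last step is the parity argument familiar from Specker-type contextuality on odd cycles [10].

**Remark 4.5.** Joint futures in Example 1 are convex, so these space-times are weakly conical by Theorem 3.1. They are not conical in the original sense, since different inaccessible pairs have the same empty joint future. The theorem of [5] is therefore not contradicted. However, it does not extend to the convention of [6], and a non-conical embedding need not be fine-tuned.

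## 5 Stable loops from horizons

The pentagon relies on conformal flatness. We now give a criterion that refers only to the causal order. For an event $y$, let
$$A(y)=I^-(I^+(y))$$
be the open set of events that share a future with $y$, and let $\bar A(y)$ be its closure. An *endless curve* is a future-inextendible causal curve with a starting point.

**Definition 5.1 (Dispersing ring).** A *dispersing ring* is a family of future-directed time-like curves $c_\theta:[0,\infty)\to\mathcal T$, $\theta\in S^1$, jointly continuous in $\theta$ and the curve parameter, such that for $\theta\ne\theta'$ the pair $\{c_\theta(s),c_{\theta'}(s)\}$ is inaccessible for some $s$.

**Definition 5.2 (Unforked).** A space-time is *unforked* if $z\in\bar A(y)$ whenever $\bar A(y)\cap\bar A(z)$ contains an endless curve.

**Operational motivation for the definitions.** A circle of comoving galaxies in de Sitter space-time is a dispersing ring. Being unforked expresses that an observer cannot postpone forever the choice between learning about $y$ and learning about $z$, if it is robustly impossible to learn about both.

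**Theorem 5.3.** *Let $V\subseteq\mathcal T$ be open with $J^+(V)\subseteq V$. Suppose that $V$, as a space-time, is globally hyperbolic and unforked, and contains a dispersing ring. Then $\mathcal T$ contains an enclosure cycle in which each event is enclosed by at most two events. In particular, $\mathcal T$ admits a stable loop and a grandfather paradox.*

The proof is in Appendix A.2, and its idea is as follows. Start from the past of the ring's initial events, and repeatedly add every event enclosed by those already present. If the resulting set $D$ contains the initial events, compactness gives a cycle. Otherwise the ring crosses $\partial D$. An event $y$ and an event just on the accessible side of $\partial A(y)$ together enclose a long stretch of the past of a generator of that horizon. Hence the generators starting in $D$ cannot leave $\bar D$. We deduce that events below a connected piece of $\partial D$ are pairwise accessible, which contradicts dispersal.

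By an *FLRW universe* we mean a metric $-dt^2+a(t)^2h$ on the product of an open interval with a connected complete Riemannian manifold. It *has an event horizon* if $\int dt/a$ converges at the future end of the interval.

**Corollary 5.4.** *The following space-times admit a stable loop and a grandfather paradox:*

1. *every space-time with $d\ge2$ that extends smoothly and conformally across a piece of space-like future boundary, including every FLRW universe with $d\geq2$ and an event horizon;*
2. *the maximal globally hyperbolic two-ended Kerr and Reissner–Nordström space-times, with non-zero subextremal rotation or charge;*
3. *Schwarzschild space-time, and every space-time in which the future of some event is isometric to the future of an event inside a Schwarzschild black hole.*

**Proof:** See Appendix A.2. $\square$

The first class contains the $\Lambda$CDM model, and the third contains Oppenheimer–Snyder collapse.

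## 6 Characterization of the space-times in which NSS is consistent

### 6.1 Two order-theoretic properties

**Definition 6.1 (Chain-conical).** A space-time is *chain-conical* if (1) holds for all finite $B$ whenever $x\prec x'$.

By Lemma 3.2, weakly conical space-times are chain-conical.

**Definition 6.2 (Tree-like).** An element $x$ of a finite set $S$ of events is a *leaf* if
$$N_S(x)=\{y\in S:\{x,y\}\text{ is accessible}\}$$
is itself accessible. A space-time is *tree-like* if every non-empty finite set of events has a leaf.

This is Vorob'ev's acyclicity condition for marginal problems [11], applied to the accessible sets. If any two events have a common future, every finite set is accessible and every joint future is connected. Such a space-time is tree-like. Some space-times with horizons are tree-like as well.

**Example 2 (Horizons in one direction).** For the metric $-dt^2+e^{2t}dx^2+dy^2+dz^2$ on $\mathbb R^4$, assign to each event the interval $(x-e^{-t},x+e^{-t})$. A finite set is accessible exactly when its intervals have a common point. An event whose interval has the smallest right endpoint is a leaf. Moreover, the intervals of the events in $f(Y)$ cover the common interval of $Y$, and events with overlapping intervals have a common future. So $f(Y)$ is connected, and Theorem 3.1 applies.

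### 6.2 Consistency under feedback

**Theorem 6.3.** *A space-time is feedback-consistent if and only if it is chain-conical and tree-like.*

The proof is in Appendix A.3. Chain-conicality makes the predictions of any two observers agree on the outputs that both see. Tree-likeness then allows all predictions to be combined. The combining step is Vorob'ev's. His converse does not suffice here, because a box has a joint distribution for every fixed input, and the conflict must be created by feedback.

Table 1 shows that the two conditions are independent. In 1+1-Minkowski space-time, (1) fails for suitable $x\prec x'$ on one light ray. The pentagon of Example 1 is pairwise accessible but not accessible, so it has no leaf.

| Space-time | Chain-conical | Tree-like | Feedback-consistent |
|---|:-:|:-:|:-:|
| Minkowski, $d=1$ | ✗ | ✓ | ✗ |
| Minkowski, $d\geq2$ | ✓ | ✓ | ✓ |
| Example 2 | ✓ | ✓ | ✓ |
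| Flat de Sitter, $d\geq2$ | ✓ | ✗ | ✗ |

*Table 1: The two obstructions to consistency.*

Tree-likeness also restores a no-go theorem in the spirit of [5] when horizons are present.

**Proposition 6.4.** *In a weakly conical, tree-like space-time, no compatible non-degenerate embedding contains a witnessed loop.*

**Proof:** See Appendix A.3. $\square$

For globally hyperbolic $\mathcal T$ with $d\geq2$, this applies to each region $I^-(q)$. Thus no single observer can see an entire witnessed loop.

**Corollary 6.5.** *For an FLRW universe with $d\geq2$, the following are equivalent:*

1. *it has an event horizon;*
2. *it admits a stable loop;*
3. *some compatible non-degenerate embedding contains a witnessed loop;*
4. *it admits a grandfather paradox;*
5. *it is not feedback-consistent.*

**Proof:** By Corollary 5.4, the first statement implies the others. Without an event horizon, conformal time is unbounded, so any two events have a common future. The space-time is then tree-like, and weakly conical by Theorem 3.1. Theorem 6.3 and Proposition 6.4 exclude the other four statements. $\square$

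## 7 Conclusions

In the standard models of our universe and of black holes, NSS does not imply an acyclic causal structure, even when every signal involved is observable and no location is tuned. It does not guarantee that devices can be consistently wired together either. A theory that allows jamming in these space-times therefore needs a further principle. Theorem 6.3 identifies exactly the space-times in which consistency under feedback comes for free.

### 7.1 Open questions

**Space-time structure.** Our characterization of feedback-consistency is complete, but our criterion for stable loops is only sufficient. We do not know whether the unforked hypothesis can be removed, or whether every globally hyperbolic space-time that is not tree-like admits a stable loop.

**Causal models.** Our loops are uniquely solvable under all do-interventions. It would be interesting to know which of them can be replaced by processes that stay consistent under arbitrary local operations.

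## A Proofs of results

### A.1 Proofs for Section 4

**Proof of Proposition 4.4.** Let $S$ be an enclosure cycle, with $Y_x\subseteq S$ enclosing $x$. Each $Y_x$ is non-empty. By repeatedly deleting events that belong to no $Y_w$, we may assume that each event belongs to one.

For $x\in S$, introduce a variable $X_x$ and a set of *shares* $K_x=\{K_{x,y}:y\in Y_x\}$. Using the events of Definition 4.3 for $x$, place $K_{x,y}$ in $I^+(y^-)\cap I^-(y)$ and $X_x$ in $I^+(x)\cap I^-(x^+)$, all at distinct locations. These embeddings form a non-empty open set, and each satisfies
$$K_{w,x}\ll X_x,\qquad \emptyset\neq f(K_x)\subseteq J^+(X_x).\tag{2}$$

*The paradox.* Let the $X_x$ be input bits. Independently for each $x$, let $K_x$ be a uniformly random string of output bits with parity $X_x$. Proper subsets of $K_x$ are uniform whatever the input, so (2) gives NSS. Choose bits $c_x$ of odd total parity, and use the feedback $X_x=c_x\oplus\bigoplus_wK_{w,x}$. The prediction at an event of $f(K_x)$ vanishes unless
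$$\bigoplus_yK_{x,y}=c_x\oplus\bigoplus_wK_{w,x}.$$
In the sum of these equations over $x$, each share appears once on each side. No assignment satisfies them all.

*The causal model.* Let $n$ be the number of variables introduced above, and let them take values in $\mathbb F_p$ for a prime $p>2^nn!$. A square integer matrix of size at most $n$, with entries in $[-2,2]$, has determinant of absolute value below $p$. If it is unitriangular modulo $2$, its determinant is odd, and so it is invertible over $\mathbb F_p$.

Choose $y_x\in Y_x$. For $y\in Y_x\setminus y_x$, let the $\Lambda_{x,y}$ be independent, uniform and unobserved. The equations are
$$X_x=2\sum_wK_{w,x},\qquad K_{x,y}=\Lambda_{x,y}\ \ (y\neq y_x),\qquad K_{x,y_x}=X_x-\sum_{y\neq y_x}\Lambda_{x,y}.$$
For any subset of the observed variables, their equations have a coefficient matrix that is unitriangular modulo $2$. They can therefore be solved uniquely for those variables, given all others. Discrete models that are uniquely solvable on every ancestral set satisfy the d-separation property [12, Theorem 6.3]. This applies under every intervention, so we have a causal model.

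*The witnessed loop.* Under $\mathrm{do}(X_x=t)$ the shares in $K_x$ sum to $t$, so $X_x\vDash K_x$. Under $\mathrm{do}(K_{w,x}=t)$ we have $X_x-2\sum_{w'\neq w}K_{w',x}=2t$, so
$$K_{w,x}\vDash\{X_x\}\cup\{K_{w',x}:w'\ne w\}.$$
By (2), both target sets are accessible.

*Compatibility.* Intervene on a set $T$ with values $t$. The solution is an affine function of $\Lambda$, so it is uniformly distributed on an affine space. Eliminating $\Lambda$, this space is defined by the equations

1. $e=t_e$, for $e\in T$;
2. $X_x=2\sum_wK_{w,x}$, for $X_x\notin T$;
3. $\sum_yK_{x,y}=X_x$, for those $x$ with $K_x\cap T=\emptyset$.

Fix $q$, and let $W$ be the set of variables in $J^-(q)$. Call an equation *internal* if it involves only variables in $W$. To every other equation we assign a *pivot* outside $W$: the variable $e$ for the first type, $X_x$ for the second, and one share in $K_x$ for the third. This is possible by (2).

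The pivots are distinct. When they are ordered by type, their coefficient matrix in the non-internal equations is unitriangular modulo $2$. Hence every solution of the internal equations extends to a solution of all equations. The marginal on $W$ is thus uniform on the solutions of the internal equations. Those equations depend only on $T\cap W$ and the values assigned there. So interventions outside $J^-(q)$ never change the marginal on $W$.

Now let $X\vDash Y\,|\,\mathrm{do}(Z)$ be Irred$_1$, and let $q\in f(Y)$. Each $e\in X$ satisfies $e\vDash Y\,|\,\mathrm{do}(ZX\setminus e)$, and therefore lies in $J^-(q)$. Thus $f(YZ)\subseteq f(Y)\subseteq f(X)$. $\square$

### A.2 Proofs for Section 5

We use the following standard facts [13, 14].

- If $P=I^-(P)$, then $J^-(P)=I^-(\bar P)=P$ and $J^-(\bar P)=\bar P$, and $\partial P$ is achronal. Consequently, a causal curve in $\bar P$ that starts on $\partial P$ stays on $\partial P$, and is an unbroken null geodesic up to parametrization.
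- Parametrize endless curves by arc length in a complete Riemannian metric. If their starting points converge, a subsequence converges locally uniformly to an endless curve, called a *limit curve*.
- In a globally hyperbolic space-time, $\preceq$ is closed and no endless curve stays in a compact set.

We write $x\mapsto x^t$ for the flow of a complete future-directed time-like vector field.

**Proof of Theorem 5.3.** Futures of events of $V$ are the same in $V$ and in $\mathcal T$, so we work inside $V$. Let $K=\{c_\theta(0):\theta\in S^1\}$. After discarding an initial segment of the ring, we may assume that $I^-(K)$ contains an inaccessible pair.

Put $D_0=I^-(K)$. Let $D_{n+1}$ consist of $D_n$ and all events enclosed by at most two events of $D_n$, and put $D=\bigcup_nD_n$. If a set encloses $x$ by means of $x^+$, it encloses all of $I^-(x^+)$. Hence $D=I^-(D)$. Moreover,
$$y,y'\in D,\quad\emptyset\neq F(yy')\subseteq I^+(z)\quad\Longrightarrow\quad z\in\bar D.\tag{3}$$
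Indeed, moving $y,y'$ slightly to the future gives an accessible pair in $D$ that encloses every event of $I^-(z)$.

It suffices to prove $K\subseteq D$. In that case, compactness gives a finite $S_0\subseteq D$ with $K\subseteq I^-(S_0)$. For each of its elements in some $D_{n+1}\setminus D_n$, adjoin an enclosing set of at most two events of $D_n$, and repeat for the new elements. The process ends with a finite set. Each of its elements in $D_0$ chronologically precedes an event of $S_0$, which encloses it. So this set is the required cycle.

*Step 1: Let $y\in D$ and $A=A(y)$. Every $u\in\partial A\cap D$ starts an endless curve in $\bar A\cap\bar D$.*

Each event of $A$ starts an endless curve in $A$, obtained by travelling into $I^+(y)$. Taking a limit curve gives an endless curve $\gamma$ from $u$ in $\bar A$. It is a null geodesic in $\partial A$. Choose a later point $u'\in D$ on $\gamma$. Every endless curve from $u'$ in $\bar A$ is the continuation of $\gamma$, since joining it to the first part of $\gamma$ must give an unbroken geodesic.

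Let $z\in I^-(\gamma)$. We claim that $F(yu'')\subseteq I^+(z)$ for some $u''\ll u'$. Otherwise there are $u_n\ll u'$ tending to $u'$, and events $q_n\in F(yu_n)\setminus I^+(z)$. Take endless time-like curves $\gamma_n$ from $u_n$ through $q_n$. They lie in $A$, so a subsequence converges to the continuation of $\gamma$.

This limit is in the open set $I^+(z)$ at some parameter $\sigma$. For large $n$, the event $q_n$ must therefore occur on $\gamma_n$ before $\sigma$. Hence the $q_n$ accumulate at a point of $\gamma$. That point lies in $\overline{I^+(y)}\subseteq A$, contradicting $\gamma\subseteq\partial A$. This proves the claim.

Since $u''\in A\cap D$, (3) gives $z\in\bar D$. Thus $I^-(\gamma)\subseteq\bar D$, and so $\gamma\subseteq\bar D$.

*Step 2: Let $y\in D$. If $v\in\bar A(y)$ is a limit of events $v_n\in\bar D\setminus\bar A(y)$, then $v$ starts an endless curve in $\bar A(y)\cap\bar D$.*

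For $t>0$ we have $v^{-t}\in A(y)$, so $v_n^{-t}\in A(y)$ for large $n$. The flow line from $v_n^{-t}$ to $v_n$ meets $\partial A(y)$ before reaching $v_n$, and hence at an event of $D$. So $v$ is a limit of events in $\partial A(y)\cap D$. Apply Step 1 and take a limit curve.

*Step 3: Let $\gamma\subseteq\bar D$ be an endless curve from $w\in\partial D$. If $z\in D$ and $w\in A(z)$, then $\gamma\subseteq\bar A(z)$.*

Otherwise $\gamma$ has a last point $v$ in $\bar A(z)$, and $v\neq w$ because $A(z)$ is open. Step 2 gives an endless curve from $v$ in $\bar A(z)\cap\bar D$. Join it to the part of $\gamma$ from $w$ to $v$. Both this curve and $\gamma$ are endless null geodesics in $\partial D$, and they share an initial segment. They therefore coincide, a contradiction.

*Step 4: If $E\subseteq\partial D$ is connected, any two events of $I^-(E)$ have a common future.*

Let $y\in I^-(E)\subseteq D$. We show that the closed set $\partial D\cap\bar A(y)$ is open in $\partial D$. If it is not, one of its points $w$ is a limit of events $w_n\in\partial D\setminus\bar A(y)$. Step 2 gives an endless curve $\gamma$ from $w$ in $\bar A(y)\cap\bar D$.

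Fix $n$ with $w_n\in A(w)$, and choose $z\ll w_n$ so close to $w_n$ that $z\notin\bar A(y)$. Then $z\in D$ and $w\in A(z)$, so Step 3 gives $\gamma\subseteq\bar A(z)$. As $V$ is unforked, $z\in\bar A(y)$, a contradiction.

Since $E$ meets $I^+(y)\subseteq A(y)$, connectedness now gives $E\subseteq\bar A(y)$. Hence $I^-(E)\subseteq A(y)$.

*Step 5: $K\subseteq D$.*

We know that $K\subseteq\bar D$. Suppose that some point of $K$ lies on $\partial D$. Then the open set
$$\Theta=\{\theta:c_\theta\text{ leaves }\bar D\}$$
is non-empty. For $\theta\in\Theta$, the curve $c_\theta$ meets $\partial D$ at exactly one event $e(\theta)$. It lies in $D$ before that event and outside $\bar D$ after it. Both conditions are open, so $e$ is continuous. Let $\Theta_0$ be a component of $\Theta$, and let $E=e(\Theta_0)$.

If $\Theta_0$ is dense in $S^1$, then $I^-(K)\subseteq I^-(E)$, which contradicts Step 4. Otherwise $\Theta_0$ is an arc with distinct endpoints $\alpha,\beta\notin\Theta$. The time-like curve $c_\alpha$ stays in $\bar D$, and hence in $D$. Given $s$, for $\theta\in\Theta_0$ close to $\alpha$ we have
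$$c_\alpha(s)\ll c_\theta(s+1)\in D,$$
so $c_\alpha(s)\ll e(\theta)$. Thus $c_\alpha\subseteq I^-(E)$, and likewise $c_\beta\subseteq I^-(E)$. By Step 4 these two observers never lose contact, contrary to Definition 5.1. $\square$

The next lemma covers the first two classes of Corollary 5.4.

**Lemma A.1.** *Let $B$ be a closed achronal subset of a globally hyperbolic space-time, and let $p$ be an event. Suppose that*

1. *$H=J^+(p)\cap J^-(B)$ is compact,*
2. *each event of $H\setminus I^-(B)$ has exactly one point of $B$ in its causal future, and*
3. *$B\cap I^+(p)$ contains an embedded circle.*

*Then $V=I^+(p)\cap I^-(B)$ is globally hyperbolic and unforked, and contains a dispersing ring.*

**Proof:** The set $V$ is open and causally convex, so it is globally hyperbolic. Two events $y,z\in V$ have a common future in $V$ exactly when $B\cap I^+(y)\cap I^+(z)\neq\emptyset$.

Let $\gamma\subseteq\bar A(y)\cap\bar A(z)$ be an endless curve of $V$. In the ambient space-time it has an endpoint $\xi\in H\setminus I^-(B)$. Let $b$ be the unique point of $B\cap J^+(\xi)$. Choose $p_n\in A(y)$ tending to $\xi$, and $b_n\in B\cap I^+(y)\cap I^+(p_n)$. Compactness and closedness of $\preceq$ give $b_n\to b$, and so $y\preceq b$. In the same way, $z\preceq b$. Every $z'\ll z$ in $V$ then satisfies $z'\ll b_n$ for large $n$, so $z'\in A(y)$. Hence $z\in\bar A(y)$.

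Let $\beta(\theta)$ parametrize the circle, and put $c_\theta(s)=\beta(\theta)^{-\varepsilon e^{-s}}$ for small $\varepsilon>0$. Suppose that $c_\theta(s)$ and $c_{\theta'}(s)$ have a common future in $V$ for all $s$. By compactness, some $b\in B$ lies in the causal future of both $\beta(\theta)$ and $\beta(\theta')$. The second hypothesis gives $\beta(\theta)=b=\beta(\theta')$, so $\theta=\theta'$. $\square$

**Proof of Corollary 5.4.** In each case we verify the hypotheses of Theorem 5.3 for the future $V$ of an event $p$. They are conformally invariant.

*Space-like boundaries.* In the extension, take a neighbourhood of a boundary point in which a piece $B$ of the boundary is an acausal Cauchy surface. Lemma A.1 applies to any $p$ before $B$ in this neighbourhood, since $\dim B\geq2$. A causal curve from $p$ cannot leave $H$ without meeting $B$, so $V$ is the whole future of $p$ in $\mathcal T$. An FLRW universe with an event horizon has such a boundary at the final value of conformal time.

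*Kerr and Reissner–Nordström.* Let $B$ be the bifurcation sphere of the future Cauchy horizon in the analytic extension [14, 15]. A point $b_0\in B$ has a globally hyperbolic neighbourhood with Kruskal coordinates $U_1,U_2$, in which $B=\{U_1=U_2=0\}$ and $\mathcal T$ is the quadrant $\{U_1<0,U_2<0\}$. The hypersurfaces $U_i=0$ are null, and causal curves cross them only towards increasing $U_i$. Shrink the neighbourhood so that $U_1+U_2$ is a time function, with respect to which causal curves have bounded coordinate speed.

From a point of the quadrant near $b_0$, a time-like curve reaches one of these hypersurfaces, whose generator then leads to $B$. So, near $b_0$, the open quadrant is $I^-(B)$ and the closed quadrant is $J^-(B)$. For $p$ in the quadrant close to $b_0$, the speed bound makes $H$ compact, and $V$ is the future of $p$ in $\mathcal T$. A causal curve from $\{U_i=0\}$ to $B$ must follow a generator, which meets $B$ once. Finally, $B\cap I^+(p)$ is a non-empty open subset of a surface. Lemma A.1 applies.

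*Schwarzschild.* The interior $0<r<2m$ is globally hyperbolic, with metric
$$-\Big(\frac{2m}r-1\Big)^{-1}dr^2+\Big(\frac{2m}r-1\Big)dt^2+r^2d\Omega^2 .$$
Call $(t,\Omega)\in\mathbb R\times S^2$ the *position* of an event. Along causal curves,
$$|dt|\leq\frac{r\,|dr|}{2m-r},\qquad|d\Omega|\leq\frac{|dr|}{\sqrt{r(2m-r)}} .$$
So the position can change by at most some $\rho(r)$ after radius $r$, where $\rho(r)\to0$ as $r\to0$. Let $p$ be any interior event and $V=I^+(p)$. The curves of constant position that start on a small circle of constant $r$ in $V$ form a dispersing ring.

Let $\gamma\subseteq\bar A(y)\cap\bar A(z)$ be endless. Along it $r\to0$, and the position has a limit $\xi$. Choose events of $A(z)$ ever closer to ever later points of $\gamma$, and let $q_n$ be their common future events with $z$. Then $q_n\gg z$, $r(q_n)\to0$, and the positions of the $q_n$ tend to $\xi$. Hence there are isometries $g_n\in\mathbb R\times SO(3)$, tending to the identity, with $g_nq_n\in\gamma$. For $z'\ll z$ in $V$ and large $n$, we have $z'\ll g_nz\ll g_nq_n$. Therefore $z'\in I^-(\gamma)\subseteq A(y)$, and so $z\in\bar A(y)$. $\square$

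### A.3 Proofs for Section 6

**Proof of Theorem 6.3.**

*Sufficiency.* Fix an NSS box and a feedback $g$. For an accessible set $Y$ of outputs, let $\operatorname{in}(Y)$ consist of the inputs $X$ with $f(Y)\subseteq J^+(X)$. By NSS, changing any other input leaves $P(a_Y|x)$ unchanged.

Call $Y$ *autonomous* if it contains every output that strictly precedes an input in $\operatorname{in}(Y)$. Then $Q_Y(a_Y)=P(a_Y|g(a_Y))$ is well defined. Call $Y$ *closed* if it contains every output $z$ with $f(Y)\subseteq J^+(z)$. Closed sets are autonomous, and intersections of closed sets are closed. The set $Y_q$ of outputs in $J^-(q)$ is closed, and $Q_{Y_q}=Q_q$. The empty set is closed, since a space-time has no earliest event.

We claim that if $Y$ is closed and $Y'\supseteq Y$ is accessible and autonomous, then summing $Q_{Y'}$ over the outputs in $Y'\setminus Y$ gives $Q_Y$.

Assume $Y'\neq Y$. Suppose that each $z\in Y'\setminus Y$ strictly precedes some $z'\in\operatorname{in}(Y')$. If $z\in W\subseteq Y'$ and $f(W)=f(Y')$, then replacing $z$ by $z'$ does not change $f(W)$. Chain-conicality then gives $f(W\setminus z)=f(Y')$. Removing the elements of $Y'\setminus Y$ one at a time, we find $f(Y)=f(Y')$. As $Y$ is closed, this gives $Y'=Y$, a contradiction.

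So some $z\in Y'\setminus Y$ strictly precedes no input in $\operatorname{in}(Y')$. Since $\operatorname{in}(Y'\setminus z)\subseteq\operatorname{in}(Y')$, the set $Y'\setminus z$ is autonomous. None of the relevant inputs depends on $a_z$, so summing over $a_z$ gives $Q_{Y'\setminus z}$. The claim follows by induction.

Taking $Y=\emptyset$ shows that each $Q_q$ is normalized. Taking $Y=Y_q\cap Y_{q'}$ shows that $Q_q$ and $Q_{q'}$ agree on their common outputs. Each accessible set $Y$ of outputs thus has a distribution $\mu_Y$, and these are consistent under taking marginals.

We combine them by induction on the number of outputs, as in [11]. Let $z$ be an output located at a leaf, and let $N$ be the accessible set of outputs that share a future with $z$. By induction, the outputs other than $z$ have a joint distribution with the prescribed marginals. Extend it using the conditional distribution $\mu_N(a_z|a_{N\setminus z})$. Every accessible set containing $z$ is a subset of $N$, so all marginals are correct.

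*Necessity of chain-conicality.* Suppose that $x\prec x'$ and $f(Bx)=f(Bx')\neq\emptyset$, but $f(B)\ne f(Bx)$. Then $B$ is non-empty and $x\notin B$. Place an input bit $X$ at $x'$ and an output bit at each event of $Bx$. Let the outputs be uniformly random with total parity $X$. This box satisfies NSS, because $f(Bx)\subseteq J^+(x')$.

Set $X$ equal to the output at $x$, as in the selective jamming of [1]. The prediction at an event of $f(Bx)$ gives the bits on $B$ even parity with certainty. The prediction at an event of $f(B)\setminus J^+(x)$ makes them uniform. No joint distribution has both marginals.

*Necessity of tree-likeness.* Take a set without a leaf, and form the graph of its accessible pairs. A finite graph without induced cycles of length at least four has a vertex whose neighbours are pairwise adjacent [16]. Hence the set contains events $x_1,\dots,x_n$ that form either

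- **(A)** an induced cycle, with $n\geq4$, or
- **(B)** an inaccessible set whose proper subsets are all accessible, with $n\geq3$.

Choose $x_1\ll x_1'\ll x_1''$ so close together that $x_1''$ can replace $x_1$ in every accessible subset. For $k\in\{0,1\}$, define a distribution $\nu_k$ of bit strings $b=(b_2,\dots,b_n)$. In case (A), $b_2=\dots=b_{n-1}$ is uniform and $b_n=b_2\oplus k$. In case (B), $b$ is uniform with parity $k$.

The box has a uniform output bit $R$ at $x_1$ and an input bit $X$ at $x_1'$. It draws $b$ from $\nu_{R\oplus X}$, outputs $b_j$ at $x_j$, and outputs a copy $C$ of the whole string at $x_1''$.

To check NSS, let $q\notin J^+(x_1')$, so that $q$ does not see $C$. If $q$ does not see $R$, it sees a marginal of $\bar\nu=(\nu_0+\nu_1)/2$, whatever $X$ is. If $q$ sees $R$, then it sees at most one $b_j$ in case (A), and a proper subset of the $b_j$ in case (B). On these bits $\nu_0$ and $\nu_1$ agree. So NSS holds.

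Use the feedback $X=R$, and suppose that the predictions have a joint distribution. Events in $J^+(x_1'')$ predict that $C$ has distribution $\nu_0$ and agrees with each $b_j$ that they see. Events outside $J^+(x_1)$ predict marginals of $\bar\nu$.

In case (A), the first kind of prediction gives $b_2=b_n$ with certainty. For $2\le j\le n-1$, the non-empty set $f(x_jx_{j+1})$ is disjoint from $J^+(x_1)$. So the second kind gives $b_2=\dots=b_{n-1}$ with certainty, and $b_{n-1}\neq b_n$ with probability $1/2$. This is a contradiction.

In case (B), the first kind of prediction gives $b=C$, which has even parity. But $f(x_2\dots x_n)$ is non-empty and disjoint from $J^+(x_1)$, and its events predict uniform parity. This is again a contradiction. $\square$

**Proof of Proposition 6.4.** The locations of such a loop form a non-empty finite set $S$ with the following property: each $x\in S$ has an accessible $Y_x\subseteq S\setminus x$ with $f(Y_x)\subseteq J^+(x)$. Take a smallest set with this property. Let $x$ be a leaf of it, and put $C=N_S(x)$.

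The set $Y_x\cup\{x\}$ is accessible, so it lies in $C$. Hence $f(C\setminus x)=f(C)$. If $x\in Y_w$, then likewise $Y_w\cup\{w\}\subseteq C$ and $f(C\setminus w)=f(C)$. Lemma 3.2 with $B=C\setminus\{x,w\}$ gives
$$f(B)=f(C)\subseteq J^+(w),$$
so we may replace $Y_w$ by $B$. After doing so for every such $w$, the set $S\setminus x$ has the same property. It is non-empty, since $Y_x\neq\emptyset$. This contradicts minimality. $\square$
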